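# Strong Convergence and Sharp Rates for Conditional Descent with Vanishing Steps in a Class of Relaxed Elliptic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study relaxed control problems for a semilinear elliptic equation in which the control acts through one scalar factor, with functionals that may contain the Dirichlet energy. Weak star convergence of the conditional descent (Frank-Wolfe) method to a chattering control does not imply convergence of the computed probabilities. We show that the undiscretized method nevertheless damps their oscillations. If the steps tend to zero, the multipliers are bounded and a strict Kelley condition holds, then the mean values of the scalar factor (for two control values, the probabilities) are relatively compact in $L^2$. We then obtain rates for $H^1$ tracking of an attainable state, with two control values, a uniformly positive control coefficient and the steps $2/(k+2)$, assuming that the nonlinearity is moderate or that the costs tend to zero. If the optimal probability is of class $C^s$, $0<s\le2$, and is bounded away from 0 and 1, the $L^2$ error is $O(k^{-s/(2+s)})$. For $s=2$, the best of the first $k$ costs is $O(k^{-3/2})$ in every dimension, instead of the classical $O(1/k)$. Both rates are optimal for this method in the worst case.

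**Keywords.** Optimal control, semilinear elliptic equations, relaxed controls, chattering, conditional gradient method, strong convergence, Kato's inequality.

## 1 Introduction

Chryssoverghi, Coletsos, Geiser and Kokkinis [4] solve nonconvex elliptic control problems by a conditional descent method on Young measures, and they report their results by plotting the probability that the last iterate assigns to a control value. Their convergence theory is in the weak star topology, where classical controls are dense. It would therefore allow these probabilities to oscillate ever faster between 0 and 1. We ask whether the plotted functions converge, and how fast.

The answer comes from the gradient term in the cost of [4]. It makes the Laplacian of the switching function depend on the control, and Kato's inequality then prevents the descent directions from reinforcing oscillations. For steps tending to zero, bounded multipliers and a strict Kelley condition, this gives strong compactness of the mean controls, without convexity (Theorem 3.1). For two-valued $H^1$ tracking problems and the steps $2/(k+2)$, the argument becomes quantitative. Under Assumptions 4.1-2, which require in particular that the solution chatter everywhere, we obtain the control error $O(k^{-s/(2+s)})$ for $C^s$ solutions (Theorem 4.1) and the best cost $O(k^{-3/2})$ for $C^{1,1}$ solutions (Theorem 4.2). Hölder continuity of the solution and of the control coefficient already improves the power in $O(1/k)$ (Theorem 4.3). Finally, we treat the first example of [4] and prove that the first two rates are sharp (Theorem 5.1).

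For the rate $O(1/k)$ in convex problems see [7], [9], and [17] for a recent version on measures. The known faster rates rest on curvature of the feasible set, on a nonsingular solution [6], [12], or on a growth condition for the cost together with an interior or polyhedral structure [8], [16]. These conditions fail for our tracking problems: the Hamiltonian has two minimizers, the cost is weakly continuous, and the set of states is an infinite dimensional compact set. A similar obstacle arises in kernel herding [1], where one special instance is accelerated in [16]. In general, Frank-Wolfe iterates need not converge [2], and minimizers that are not bang-bang are unstable in norm [5]. We know of no earlier result giving norm convergence, or a rate beyond $1/k$, for this method at chattering elliptic controls. Our tools are Kato's inequality [10], the related $L^1$ contraction property [3], the study of oscillations through their variance as in [14], and a form of the duality estimate of Pierre and Schmitt [13].

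## 2 The relaxed problem and the descent method

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, $V:=H_0^1(\Omega)$, and $U\subset\mathbb R^\nu$ a compact set. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $R$ be the set of relaxed controls, i.e. of weakly measurable maps from $\Omega$ to the probability measures on $U$. It is convex, and compact and metrizable in the weak star topology [15]. We set $\psi(x,r):=\int_U\psi(x,u)\,r(x)(du)$. The state $y\in V$ solves

(2.1) $\quad-\Delta y+f(x,y,r)=0,\qquad f(x,y,u):=f_0(x,y)-b(x,y)\varphi(x,u).$

It depends on $r$ only through the *mean control* $w:=\varphi(\cdot,r)$. With real constants $\kappa_m$, the cost and the constraint functionals are

(2.2) $\quad G_0(r):=\int_\Omega[\tfrac{\kappa_0}2|\nabla y|^2+h_0(x,y)+\gamma(x,r)]\,dx,$

(2.3) $\quad G_m(r):=\int_\Omega[\tfrac{\kappa_m}2|\nabla y|^2+h_m(x,y)]\,dx,\quad m=1,\dots,N.$

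The following assumptions hold throughout.

**Assumptions 2.1** The functions $\varphi,\gamma$ are bounded, measurable in $x$ and continuous in $u$, and $b\in C^2(\bar\Omega\times\mathbb R)$. The functions $f_0,h_m$ are measurable in $x$, of class $C^2$ in $y$, and bounded on bounded sets together with their first two $y$-derivatives. Moreover, $f_y\ge0$.

We use the following facts from [4, Theorems 2.1-2 and Lemma 2.1]. The state exists, is unique, and depends continuously on $r\in R$ in $V\cap C(\bar\Omega)$. For $\lambda\in\mathbb R^N$, set $\lambda_0:=1$, $\kappa:=\sum_{m=0}^N\lambda_m\kappa_m$, $h:=\sum_{m=0}^N\lambda_mh_m$, and define the adjoint $z\in V$ and the *switching function* $\sigma$ by

(2.4) $\quad-\Delta z+f_y(x,y,r)z=-\kappa\Delta y+h_y(x,y),\qquad\sigma:=b(x,y)z.$

Then the directional derivatives satisfy

(2.5) $\quad\sum_{m=0}^N\lambda_mDG_m(r,r'-r)=\int_\Omega[\sigma\varphi(x,r'-r)+\gamma(x,r'-r)]\,dx.$

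For bounded $\lambda$, the functions $y,\Delta y,z,\Delta z$ are uniformly bounded in $L^\infty$, since $f_y\ge0$. By interior elliptic estimates and uniqueness of limits, $y$ and $z$ belong to $H^2_{loc}$ and depend continuously on $(r,\lambda)$ in $C^1$ on compact subsets of $\Omega$.

**Algorithm**

*Step 1.* Choose $r_0\in R$ and set $k:=0$.

*Step 2.* Choose $\lambda^k\in\mathbb R^N$ and let $y_k,z_k,\sigma_k$ correspond to $(r_k,\lambda^k)$. Find $\hat r_k\in R$ such that, for a.e. $x$, the measure $\hat r_k(x)$ is concentrated on the minimizers of $u\mapsto\sigma_k(x)\varphi(x,u)+\gamma(x,u)$.

*Step 3.* Choose $\alpha_k\in(0,1]$, set $r_{k+1}:=r_k+\alpha_k(\hat r_k-r_k)$ and $k:=k+1$, and return to Step 2.

The penalization in [4] corresponds to $\lambda_m^k=M_mG_m(r_k)$ for an equality constraint and $\lambda_m^k=M_m\max(0,G_m(r_k))$ for an inequality constraint, where $M_m$ is the current penalty parameter. We denote by $w_k,\hat w_k$ the mean controls of $r_k,\hat r_k$.

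**Lemma 2.1** We have $\sigma\in H^2_{loc}(\Omega)$ and

(2.6) $\quad-\Delta\sigma=Kw+S,\qquad K:=\kappa b^2+2zbb_y,$

where $S=S(x,y,\nabla y,z,\nabla z,\lambda)$ is measurable in $x$, continuous in the other arguments and bounded on bounded sets.

**Proof.** The terms of $-\Delta(bz)$ that contain second derivatives of $y$ or $z$ are $-b\Delta z-zb_y\Delta y$. It suffices to substitute $-\Delta y=bw-f_0$ and $-\Delta z=(\kappa b+zb_y)w-f_{0y}z-\kappa f_0+h_y$. ∎

The inequality $K>0$ is the analogue of the strict Kelley condition for singular arcs [11]. We shall need Kato's inequality in the following form.

**Lemma 2.2** Let $\zeta\in H^2_{loc}(\Omega)$, and let $\chi$ be bounded and measurable, equal to 1 where $\zeta>0$ and to 0 where $\zeta<0$. Then

(2.7) $\quad\int_\Omega\psi\chi(-\Delta\zeta)\,dx\ge\int_\Omega\nabla\zeta^+\cdot\nabla\psi\,dx$

for all nonnegative $\psi\in C_c^\infty(\Omega)$. If $\zeta\in V$ and $\Delta\zeta\in L^2$, this holds for all nonnegative $\psi\in H^1(\Omega)\cap L^\infty$.

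**Proof.** In both cases we may test $-\Delta\zeta$ with $\psi\min(\zeta^+/\varepsilon,1)$. We drop the nonnegative term containing $|\nabla\zeta|^2$ and let $\varepsilon\to0$. The values of $\chi$ on $\{\zeta=0\}$ are irrelevant, because $\Delta\zeta=0$ a.e. on that set. ∎

## 3 Strong convergence of the iterates

Given $(r,\lambda)$, let $\beta^-(x)$ and $\beta^+(x)$ be the least and the greatest value of $\varphi(x,\cdot)$ on the set of minimizers of $\sigma(x)\varphi(x,\cdot)+\gamma(x,\cdot)$. These functions are bounded and measurable.

**Assumptions 3.1** The sequence $(\lambda^k)$ is bounded, and for every accumulation point $(r,\lambda)$ of $(r_k,\lambda^k)$ we have $K>0$ a.e. on $\{\beta^-<\beta^+\}$.

The condition on $K$ holds automatically if $b=1$, $\kappa_0>0$ and $\kappa_m=0$ for $m\ge1$.

**Lemma 3.1** Under Assumptions 3.1, if $w_k\to w$ weakly in $L^2$ along a subsequence, then along that subsequence

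(3.1) $\quad\limsup\,(w_k-w,\hat w_k)\le0.$

**Proof.** We pass to a further subsequence that realizes the upper limit and along which $(r_k,\lambda^k)\to(r,\lambda)$. Then $w$ is the mean control of $r$, and $\zeta_k:=\sigma_k-\sigma\to0$ in $C^1$ on compact sets. By Lemma 2.1 and dominated convergence,

(3.2) $\quad-\Delta\zeta_k-K(w_k-w)\to0\quad\text{in }L^1_{loc}(\Omega).$

Fix $x$. If $u_k$ minimizes $\sigma_k\varphi+\gamma$ and $u$ minimizes $\sigma\varphi+\gamma$, adding the two minimality inequalities gives $\zeta_k[\varphi(x,u_k)-\varphi(x,u)]\le0$. Hence $\hat w_k\le\beta^-$ where $\zeta_k>0$, and $\hat w_k\ge\beta^+$ where $\zeta_k<0$. Where $\zeta_k=0$, we have $\hat w_k\in[\beta^-,\beta^+]$. Since limits of minimizers are minimizers, the distance from $\hat w_k(x)$ to $[\beta^-(x),\beta^+(x)]$ tends to zero. Consequently, there are measurable functions $0\le\chi_k\le1$, equal to 1 on $\{\zeta_k>0\}$ and to 0 on $\{\zeta_k<0\}$, such that

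(3.3) $\quad\hat w_k-\beta^++(\beta^+-\beta^-)\chi_k\to0\quad\text{a.e. and in }L^2.$

We may suppose that $(w_k-w)\chi_k$ converges weakly star in $L^\infty$ to some $\xi$. By (3.2) and Lemma 2.2, $\int_\Omega\psi K\xi\,dx\ge0$ for all nonnegative $\psi\in C_c^\infty(\Omega)$. Thus $\xi\ge0$ a.e. on $\{\beta^-<\beta^+\}$, and (3.3) yields

$$\lim\,(w_k-w,\hat w_k)=-\int_\Omega(\beta^+-\beta^-)\xi\,dx\le0.\qquad∎$$

**Theorem 3.1** Under Assumptions 3.1, if $\alpha_k\to0$, then $(w_k)$ is relatively compact in $L^2(\Omega)$. Thus $w_k\to\varphi(\cdot,r)$ strongly along every subsequence on which $r_k\to r$ in $R$. In particular, if $U=\{-1,1\}$ and $\varphi(x,u)=u$, then $r_k(\cdot)\{1\}\to r(\cdot)\{1\}$ in $L^2$ along such a subsequence.

**Proof.** If $\sum\alpha_k<\infty$, then $(w_k)$ is a Cauchy sequence. Otherwise $t_k:=\sum_{j<k}\alpha_j\to\infty$. Let $W:[0,\infty)\to L^2$ be piecewise affine with $W(t_k)=w_k$, and let $\hat W:=\hat w_k$ on $[t_k,t_{k+1})$. On this interval,

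(3.4) $\quad W'=\hat w_k-w_k=\hat W-W+O(\alpha_k).$

Suppose that $w_{k_n}\to w$ weakly and $\|w_{k_n}-w\|^2\to L$. We must show that $L=0$.

Fix $\tau>0$ and set $W_n(t):=W(t_{k_n}-\tau+t)$ for $0\le t\le\tau$ and large $n$. Define $\hat W_n$ likewise. The $W_n$ are uniformly bounded and uniformly Lipschitz. By the Arzelà-Ascoli theorem, a subsequence satisfies $W_n(t)\to W_\infty(t)$ weakly for every $t$. The limit is Lipschitz in $L^2$, hence differentiable a.e., and $W_\infty(\tau)=w$. For $Y_n:=W_n-W_\infty$, equation (3.4) gives

(3.5) $\quad\frac12\frac d{dt}\|Y_n\|^2+\|Y_n\|^2=(Y_n,\hat W_n)-(Y_n,W_\infty+W_\infty')+o(1).$

The right-hand side is uniformly bounded. For fixed $t$, we have $\hat W_n(t)=\hat w_k$ and $W_n(t)=w_k+O(\alpha_k)$, with $k=k(n,t)\to\infty$. So the first term has a nonpositive upper limit by Lemma 3.1. The second term tends to zero for a.e. $t$.

We multiply (3.5) by $2e^{2(t-\tau)}$, integrate over $[0,\tau]$ and apply Fatou's lemma. This gives $L\le Ce^{-2\tau}$, with $C$ independent of $\tau$. Hence $L=0$. ∎

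**Remark.** The theorem covers the Armijo steps of [4] whenever they tend to zero, for instance when they are capped by a sequence tending to zero. We do not know whether uncapped Armijo steps always give strong convergence.

## 4 Rates of convergence for tracking problems

In this section there are no state constraints, $U=\{-1,1\}$, $\varphi(x,u)=u$, and

$$\alpha_k:=\frac2{k+2}.$$

We identify a relaxed control with its mean $w$, $|w|\le1$, so that the probability of the value 1 is $(1+w)/2$. Given a control $\bar w$ with state $\bar y$, and $\mu\ge0$, the cost is

(4.1) $\quad G_0(w):=\tfrac12\|y_w-\bar y\|_\mu^2,\qquad\|v\|_\mu^2:=\|\nabla v\|^2+\mu\|v\|^2.$

It has the form (2.2), since $\Delta\bar y$ is bounded. Let $\Lambda$ be the first Dirichlet eigenvalue of $-\Delta$.

**Assumptions 4.1** For every control $w$, we have $b(x,y_w(x))>0$ a.e. In addition, one of the following holds:

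(a) $|f_y(x,y,u)-f_y(x,y',u')|\le\Lambda/2$ for all $x,u,u'$ and all $y,y'$ in an interval containing the values of all states;

(b) $G_0(w_k)\to0$.

**Assumptions 4.2** There are $b_0,\delta>0$ and $s\in(0,2]$ such that $b(x,y_w(x))\ge b_0$ for every $w$, and $\bar w$ is the restriction of a function in $C^s(\mathbb R^d)$ with $|\bar w|\le1-\delta$. Here $C^s$ means $C^{0,s}$ for $s\le1$, and $C^{1,s-1}$ for $1<s\le2$.

We set $\bar b:=b(\cdot,\bar y)$ and

$$F_k:=G_0(w_k),\quad e_k:=w_k-\bar w,\quad v_k:=\bar w-\hat w_k,\quad a_k:=\|z_k\|_{L^1}.$$

Then $\hat w_k=-\operatorname{sign}z_k$ where $z_k\ne0$, and

(4.2) $\quad e_{k+1}=e_k-\alpha_k(e_k+v_k),\qquad|e_k+v_k|\le2.$

Let $Tq(x):=\int_\Omega|x-x'|^{1-d}q(x')\,dx'$. The operator $T$ is symmetric and bounded on $L^1$. For $q\ge0$, we have $T^2q\le CTq$ and, by the usual bound on the Dirichlet Green function, $(-\Delta+\mu)^{-1}q\le CTq$.

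Finally, let $\pi_k:=k(k+1)$ and $\langle B\rangle_n:=\pi_n^{-1}\sum_{k<n}2(k+1)B_k$ for $n\ge1$. Since $\pi_{k+1}(1-\alpha_k)=\pi_k$ and $\pi_{k+1}\alpha_k=2(k+1)$, summation gives the implication

(4.3) $\quad X_{k+1}\le(1-\alpha_k)X_k+\alpha_kB_k\ \text{ for all }k\quad\Longrightarrow\quad X_n\le\langle B\rangle_n.$

Note that $\langle\alpha\rangle_n\le4/n$. Constants below are independent of $k$ and $n$. In case (a) they depend on $\bar w$ only through $\delta$ and the norms that are assumed finite. In case (b) they also depend on the index $k_0$ of the next lemma.

**Lemma 4.1** Under Assumptions 4.1, we have

(4.4) $\quad\bar be_k=-\Delta z_k+\rho_k,\qquad|\rho_k|\le C(|z_k|+T|z_k|),$

(4.5) $\quad\|\nabla z_k\|^2\le CF_k,\qquad F_k\le C\|\bar be_k\|_{H^{-1}}^2,$

(4.6) $\quad F_k\le(\sigma_k,e_k)\quad\text{for }k\ge k_0,$

for some $k_0$, with $k_0=0$ in case (a). Moreover, $F_n\le C/n$. If Assumptions 4.2 also hold, then

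(4.7) $\quad F_{k+1}\le(1-\alpha_k)F_k-b_0\delta\alpha_ka_k+C_0\alpha_k^2,\qquad\langle a\rangle_n\le C/n.$

**Proof.** We drop the index $k$ and set $\eta:=y-\bar y$, $c:=f_y(x,y,w)$. Let $c'$ and $c''$ be the averages over $t\in[0,1]$ of $f_y(x,\bar y+t\eta,w)$ and $f_y(x,\bar y+t\eta,\bar w)$. These three coefficients are nonnegative and uniformly bounded, and

(4.8) $\quad(-\Delta+c')\eta=\bar be,\qquad(-\Delta+c'')\eta=b(x,y)e,\qquad(-\Delta+c)z=(-\Delta+\mu)\eta.$

The last equation gives $(-\Delta+\mu)(\eta-z)=(c-\mu)z$, hence $|\eta|\le|z|+CT|z|$. This proves (4.4), with $\rho=cz+(c'-\mu)\eta$.

Testing the last equation with $z$ gives $\|\nabla z\|\le(1+\mu/\Lambda)^{1/2}\|\eta\|_\mu$. Testing the first with $\eta$ completes the proof of (4.5). Since $\|\eta\|\le(\Lambda+\mu)^{-1/2}\|\eta\|_\mu$, we also have $\|z\|\,\|\eta\|\le\|\eta\|_\mu^2/\Lambda$. The last two equations in (4.8) yield

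(4.9) $\quad(\sigma,e)=\|\eta\|_\mu^2+\int_\Omega(c''-c)z\eta\,dx.$

In case (a), $|c''-c|\le\Lambda/2$, and (4.6) follows. In case (b), $\eta\to0$ in $V$. By (4.8) and $\bar b>0$, we get $e\to0$, and then $c''-c\to0$, weakly star in $L^\infty$. The functions $z\eta/\|\eta\|_\mu^2$, for $\eta\ne0$, are bounded in $W^{1,1}$, hence relatively compact in $L^1$. The integral in (4.9) is therefore $o(\|\eta\|_\mu^2)$, which gives (4.6).

Subtracting the state and adjoint equations of two controls shows that $w\mapsto\sigma$ is Lipschitz in $L^2$. Hence

$$F_{k+1}\le F_k-\alpha_k(\sigma_k,e_k)-\alpha_k(\sigma_k,v_k)+C\alpha_k^2\le(1-\alpha_k)F_k-\alpha_k(\sigma_k,v_k)+C_0\alpha_k^2,$$

where $C_0$ is enlarged to cover $k<k_0$. Now $\sigma_kv_k=b(x,y_k)(|z_k|+\bar wz_k)$ is nonnegative, and it is at least $b_0\delta|z_k|$ under Assumptions 4.2. The remaining assertions follow from (4.3). ∎

The next two theorems use the quantities $q_k:=\bar be_k^2$ and $Q_k:=\int_\Omega q_k\,dx$. By (4.2),

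(4.10) $\quad q_{k+1}-q_k\le-2\alpha_kq_k-2\alpha_k\bar be_kv_k+C\alpha_k^2.$

Let $\omega,m\in H^1\cap L^\infty$, with $\omega\ge0$ and $|m|\le1$. We apply Lemma 2.2 to $z_k$ with $\psi=\omega(1+m)$, and to $-z_k$ with $\psi=\omega(1-m)$. Adding the results and using (4.4), we obtain

(4.11) $\quad\int_\Omega\omega\,\bar be_k(m-\hat w_k)\,dx\ge\int_\Omega[\nabla|z_k|\cdot\nabla\omega+\nabla z_k\cdot\nabla(\omega m)-2\omega|\rho_k|]\,dx.$

**Theorem 4.1** Suppose that Assumptions 4.1 hold.

(i) If $\bar w\in H^1(\Omega)$, then $\int_\Omega\bar b\,(w_n-\bar w)^2dx\le Cn^{-1/2}$.

(ii) Under Assumptions 4.2, $\|w_n-\bar w\|\le Cn^{-s/(2+s)}$.

**Proof.** (i) Take $\omega=1$ and $m=\bar w$ in (4.11). By Lemma 4.1,

$$(\bar be_k,v_k)\ge-C\|\nabla z_k\|\ge-C\alpha_k^{1/2}.$$

Integrating (4.10) and applying (4.3), we get $Q_n\le C\langle\alpha^{1/2}\rangle_n\le Cn^{-1/2}$.

(ii) Let $m$ be the convolution of $\bar w$ with an even nonnegative mollifier of width $\ell\le1$. Then $|m|\le1$, $|m-\bar w|\le C\ell^s$ and $|\Delta m|\le C\ell^{s-2}$. We take $\omega=1$ in (4.11) and integrate by parts, using $z_k\in V$. With Young's inequality, this gives

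$$(\bar be_k,v_k)=(\bar be_k,m-\hat w_k)+(\bar be_k,\bar w-m)\ge-C\ell^{s-2}a_k-\tfrac12Q_k-C\ell^{2s}.$$

Therefore, by (4.10),

$$Q_{k+1}\le(1-\alpha_k)Q_k+C\alpha_k(\ell^{s-2}a_k+\ell^{2s}+\alpha_k).$$

By (4.3) and (4.7), $Q_n\le C(\ell^{s-2}/n+\ell^{2s})$. We choose $\ell=n^{-1/(2+s)}$ and use $\bar b\ge b_0$. ∎

For $s=2$, the error $e_k$ is of order $k^{-1/2}$ in $L^2$, while $z_k$ is on average of order $1/k$ in $L^1$. These two bounds cannot be multiplied in (4.6), since both functions might concentrate on the same small set. We exclude this by taking for $\omega$ a potential of $q_k$ itself.

**Theorem 4.2** Under Assumptions 4.1-2 with $s=2$, we have

(4.12) $\quad\sum_{k<n}(k+1)^2G_0(w_k)\le Cn^{3/2},\qquad\text{and hence}\qquad\min_{k<n}G_0(w_k)\le Cn^{-3/2}.$

**Proof.** Define

$$\Gamma(x):=\int_{|x|}^{\operatorname{diam}\Omega}\Big(\frac1{|S^{d-1}|}+2\sqrt t\Big)t^{1-d}\,dt,$$

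where $|S^{d-1}|$ is the measure of the unit sphere. Then $-\Delta\Gamma$ is the sum of the Dirac measure at 0 and the function $|x|^{1/2-d}$. For $|x|\le\operatorname{diam}\Omega$, we have $\Gamma\ge0$ and $\Gamma+|\nabla\Gamma|\le C|x|^{1-d}$.

We extend $q_k$ by zero and set

$$\omega_k:=\Gamma*q_k,\qquad I_k:=(\omega_k,q_k)\ge0,\qquad D_k:=\int_\Omega|z_k|q_k\,dx.$$

Since $q_k$ is bounded, $\omega_k\in H^2(\Omega)\cap C^1(\bar\Omega)$. In $\Omega$,

(4.13) $\quad\omega_k\ge0,\qquad-\Delta\omega_k=q_k+|x|^{1/2-d}*q_k,\qquad\omega_k+|\nabla\omega_k|+T\omega_k\le CTq_k.$

Take $\omega=\omega_k$ and $m=\bar w$ in (4.11), and integrate by parts. Then

$$(\omega_k,\bar be_kv_k)\ge\int_\Omega\big[(|z_k|+\bar wz_k)(-\Delta\omega_k)-z_k(2\nabla\bar w\cdot\nabla\omega_k+\omega_k\Delta\bar w)-2\omega_k|\rho_k|\big]dx.$$

By (4.4), (4.13), the symmetry of $T$ and $\bar w\in W^{2,\infty}$, the right-hand side is at least

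$$\delta D_k+\int_\Omega\int_\Omega|z_k(x)|\,\big[\delta|x-x'|^{1/2-d}-C|x-x'|^{1-d}\big]\,q_k(x')\,dx'dx.$$

The bracket is positive near the diagonal, so it is bounded from below on $\Omega\times\Omega$. Thus

(4.14) $\quad(\omega_k,\bar be_kv_k)\ge\delta D_k-Ca_kQ_k.$

Since $\Gamma$ is even and locally integrable,

$$I_{k+1}\le I_k+2(\omega_k,q_{k+1}-q_k)+C\|q_{k+1}-q_k\|^2.$$

By (4.2), $\|q_{k+1}-q_k\|^2\le C(\alpha_k^2Q_k+\alpha_k^4)$. Also $\int_\Omega\omega_k\,dx\le CQ_k$, and $Q_k\le C\alpha_k$ by Theorem 4.1(ii). Inserting (4.10) and (4.14), and using $1-4\alpha_k\le(1-\alpha_k)^2$, we find

(4.15) $\quad I_{k+1}+4\delta\alpha_kD_k\le(1-\alpha_k)^2I_k+C\alpha_k^2(a_k+\alpha_k).$

We multiply by $\pi_{k+1}^2$ and sum over $k<n$. The terms $\pi_k^2I_k$ telescope. By (4.7), $\sum_{k<n}(k+1)a_k\le Cn$, and so

(4.16) $\quad\sum_{k<n}(k+1)^3D_k\le C\sum_{k<n}(k+1)^2(a_k+\alpha_k)\le Cn^2.$

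Finally, for $k\ge k_0$, inequality (4.6) gives $F_k\le C\int_\Omega|z_k||e_k|\,dx\le C(a_kD_k)^{1/2}$. By the Cauchy-Schwarz inequality,

$$\sum_{k<n}(k+1)^2F_k\le C+C\Big(\sum_{k<n}(k+1)a_k\Big)^{1/2}\Big(\sum_{k<n}(k+1)^3D_k\Big)^{1/2}\le Cn^{3/2}.$$

The bound on the minimum follows from $\sum_{k<n}(k+1)^2\ge n^3/3$. ∎

The next result has a smaller exponent. It needs less regularity, holds for every iterate, and tolerates errors in Step 2.

**Theorem 4.3** Suppose that Assumptions 4.1-2 hold with $s\le1$, that $\bar b\in C^{0,s}(\bar\Omega)$, and set $\theta:=s/(d+2+s)$. Then

(4.17) $\quad G_0(w_n)\le Cn^{-1-\theta}.$

This remains true if Step 2 returns any control $\hat w_k$ such that

$$\varepsilon_k:=(\sigma_k,\hat w_k)-\min_{|w|\le1}(\sigma_k,w)\le C\alpha_k^{1+\theta}.$$

**Proof.** Lemma 4.1 remains valid, because the only new term in its proof is $\alpha_k\varepsilon_k\le C\alpha_k^2$.

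Let $A$ be the Dirichlet realization of $-\Delta$, and let $P:=(1+\ell^2A)^{-1}$, $0<\ell\le1$. The kernel of $P$ is symmetric, nonnegative, and dominated by the corresponding kernel on $\mathbb R^d$. Therefore

$$\int_\Omega P(x,x')\,dx\le1,\qquad\int_\Omega P(x,x')|x-x'|^s\,dx\le C\ell^s.$$

The function $j(x,t):=\bar b(x)(|t|+\bar w(x)t)$ is nonnegative and sublinear in $t$, and $|j(x,t)-j(x',t)|\le C|x-x'|^s|t|$. Setting $J(z):=\int_\Omega j(x,z)\,dx$, we obtain

$$(Pz_k,\bar bv_k)\le J(Pz_k)\le\int_\Omega\int_\Omega P(x,x')j(x,z_k(x'))\,dx'dx\le J(z_k)+C\ell^sa_k.$$

On the other hand, $|z_k|+z_k\hat w_k\ge0$ and $\bar b\le Cb(x,y_k)$, so that

$$(z_k,\bar bv_k)=J(z_k)-\int_\Omega\bar b(|z_k|+z_k\hat w_k)\,dx\ge J(z_k)-C\varepsilon_k.$$

Put $E_k:=\bar be_k$ and $X_k:=(PE_k,E_k)\ge0$. By (4.4), $PE_k=\ell^{-2}(z_k-Pz_k)+P\rho_k$. Hence

$$(PE_k,\bar bv_k)\ge-C\ell^{-2}(\ell^sa_k+\varepsilon_k).$$

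By (4.2), $X_{k+1}\le(1-\alpha_k)X_k-2\alpha_k(PE_k,\bar bv_k)+C\alpha_k^2$. Then (4.3) and (4.7) yield

(4.18) $\quad\ell^2X_n\le C(\ell^s/n+n^{-1-\theta}).$

For $t>0$ we have $t^{-1}\le2\ell^2(1+\ell^2t)^{-1}+Ct^{-1}e^{-2\ell^2t}$. We apply this inequality to $A$, and use (4.4), (4.5) and the heat kernel bound $\|e^{-tA}\|_{L^1\to L^2}\le Ct^{-d/4}$. This gives

$$F_n\le C\ell^2X_n+C\|A^{-1/2}e^{-\ell^2A}(Az_n+\rho_n)\|^2\le C\ell^2X_n+C\ell^{-d-2}a_n^2.$$

With $\ell=n^{-1/(d+2+s)}$, it follows from (4.18) that

(4.19) $\quad F_n\le Cn^{-1-\theta}(1+n^2a_n^2).$

If $b_0\delta a_n\ge C_0\alpha_n$, then (4.7) gives $\pi_{n+1}F_{n+1}\le\pi_nF_n$. Otherwise, (4.7) and (4.19) give $\pi_{n+1}F_{n+1}\le Cn^{1-\theta}$. By induction, $\pi_nF_n\le Cn^{1-\theta}$, which is (4.17). ∎

**Remark.** Theorem 4.3 applies to a progressively refined discretization as soon as it performs Step 2 with the stated accuracy. Theorems 3.1, 4.1 and 4.2 use the exact Step 2, and we do not claim them for the finite element scheme of [4].

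## 5 Examples

**Example 1.** The first example of [4] has $\Omega=(0,1)^2$, $U=\{-1\}\cup[0,1]$, and

$$\bar u:=\min(1,-1+1.5(x_1+x_2)),\qquad\bar y:=8x_1x_2(1-x_1)(1-x_2).$$

The state equation is

(5.1) $\quad-\Delta y+y^3/3+(2+u-\bar u)y=g,\qquad g:=-\Delta\bar y+\bar y^3/3+2\bar y.$

The cost is (4.1) with $\mu=1$, plus the integral of $1-u^2$. The optimal control is concentrated on $\pm1$ and gives the value 1 the probability $\bar p=(1+\bar u)/2$.

The function minimized in Step 2 is strictly concave in $u$. So if $r_0$ is concentrated on $\pm1$, as in [4], then so are all iterates. After exchanging the labels $\pm1$, we are in the setting of Section 4, with $b(x,y)=y$ and $\bar w=-\bar u\in H^1$.

Since $0<g<10$ in $\Omega$, the maximum principle gives $0<y\le5x_1(1-x_1)\le5/4$ for every state. The oscillation of $f_y$ is thus at most $2+25/16<\pi^2=\Lambda/2$, and Assumptions 4.1 hold with (a). By Theorem 4.1(i), with the steps $2/(k+2)$ the probabilities $p_k(x):=r_k(x)\{1\}$ satisfy

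(5.2) $\quad\int_\Omega\bar y\,(p_k-\bar p)^2\,dx\le Ck^{-1/2}.$

Moreover, $z=0$ and $K=\bar y^2>0$ at the solution. By Theorem 3.1, $p_k\to\bar p$ in $L^2$ for any steps tending to zero for which the costs tend to zero. Assumptions 4.2 fail in this example, so the faster rates are not asserted for it.

**Example 2.** On any bounded Lipschitz domain, consider

(5.3) $\quad-\Delta y=w,\qquad G_0(w)=\tfrac12\|\nabla(y-\bar y)\|^2,\qquad U=\{-1,1\},$

with $w_0\equiv1$ and $\alpha_k=2/(k+2)$. Case (a) of Assumptions 4.1 holds, so the bounds of Section 4 are uniform over all $\bar w$ with $|\bar w|\le1/2$ and $\|\bar w\|_{C^s}\le1$. For $s=0$, we read this norm as the maximum norm.

**Theorem 5.1** Let $0\le s\le2$. There is $c>0$ such that, for every sufficiently large $n$, some $\bar w\in C_c^\infty(\Omega)$ with $|\bar w|\le1/2$ and $\|\bar w\|_{C^s}\le1$ gives in Example 2

(5.4) $\quad\|w_k-\bar w\|\ge cn^{-s/(2+s)},\qquad G_0(w_k)\ge cn^{-(2+2s)/(2+s)},\qquad k=0,\dots,n.$

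**Proof.** Let $\xi\in V$ solve $-\Delta\xi=1$, so that $\xi>0$ in $\Omega$. Fix a nonzero $\psi\in C_c^\infty(\Omega)$ with $|\psi|<\xi$, and set

$$\ell:=(n+1)^{-1/(2+s)},\qquad\bar y:=\ell^{2+s}\psi(x)\sin(x_1/\ell),\qquad\bar w:=-\Delta\bar y.$$

The derivatives of order $i$ of $\bar w$ are $O(\ell^{s-i})$. After multiplying $\psi$ by a small constant independent of $n$, the required bounds on $\bar w$ hold.

The scalar recursion $c_0=1$, $c_{k+1}=(1-\alpha_k)c_k-\alpha_k\operatorname{sign}c_k$ has the solution

$$c_{2i}=\frac1{2i+1},\qquad c_{2i+1}=-\frac1{2i+1}.$$

Suppose that $k\le n$ and $w_k\equiv c_k$. Then $z_k=c_k\xi-\bar y$ and $|\bar y|<\xi/(n+1)\le|c_k|\xi$. Step 2 must therefore return $\hat w_k\equiv-\operatorname{sign}c_k$. By induction, $w_k\equiv c_k$ for all $k\le n$.

Since $\int_\Omega\bar w\,dx=0$, we get $\|w_k-\bar w\|\ge\|\bar w\|\ge c\ell^s$ for large $n$. Since $(\nabla\xi,\nabla\bar y)=\int_\Omega\bar y\,dx$, minimizing over all multiples of $\xi$ gives

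$$2G_0(w_k)\ge\|\nabla\bar y\|^2-\|\nabla\xi\|^{-2}\Big(\int_\Omega\bar y\,dx\Big)^2\ge c\ell^{2+2s}-C\ell^{4+2s}.$$

This proves (5.4). ∎

Thus the exponent of Theorem 4.1(ii) is optimal for every $s\in(0,2]$, and so is the exponent $3/2$ of Theorem 4.2. The case $s=0$ shows that, without regularity of $\bar w$, the classical bound $O(1/k)$ cannot be improved uniformly. For $0<s<2$, the exact exponent for the cost remains open.
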